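# LIMITS OF THE DEMEULEMEESTER–HERROELEN PRUNING RULES FOR RESOURCE-CONSTRAINED PROJECT SCHEDULING

Claude

*Autonomous unpublished manuscript*

The branch-and-bound procedure of Demeulemeester and Herroelen (1992) is a standard exact method for minimizing project duration under precedence and resource constraints. We show that the procedure, as published, is not exact. On a project with 33 activities and two resource types it discards every optimal schedule, however ties are broken. The failure comes from the interaction of three individually valid rules: immediate scheduling, left-shift dominance and cutset dominance. For the usual local form of the left-shift rule, the example is best possible in two respects. The full procedure is exact when there is one resource type, and any two of the rules can be combined for any number of resource types. One added instruction makes all three compatible.

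(PROJECT SCHEDULING; BRANCH-AND-BOUND; DOMINANCE RULES)

## 1. Introduction

In the resource-constrained project scheduling problem, activities of fixed duration must be processed without interruption, subject to precedence relations and constant resource availabilities, so that the project ends as early as possible.

Demeulemeester and Herroelen (1992) extended the depth-first search of Christofides et al. (1987) into a procedure that we call DH. It branches on minimal sets of activities to be delayed and uses the lower bound of Stinson et al. (1978). It prunes the tree with an immediate scheduling rule, a left-shift rule going back to Schrage (1970), and a cutset rule. DH was refined by Demeulemeester and Herroelen (1997) and is still cited as an exact method (Cohen et al. 2026).

Two earlier notes are closest to our subject. Demeulemeester et al. (1994) showed that the branching scheme of Christofides et al. can miss the optimum, a defect that the branching scheme of DH avoids. Sprecher and Drexl (1999) showed that DH does not confine its enumeration to semi-active schedules, so that it prunes less than intended. We know of no earlier indication that it prunes too much.

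The general danger is known. Dominance tests need consistency conditions (Kohler and Steiglitz 1974, Ibaraki 1977), and tests that depend on the history of a node can interfere with memorization (Shang et al. 2021). That observation does not settle the matter for DH, because its history-dependent left-shift rule and its memory-based cutset rule turn out to be compatible.

This paper determines how far the three rules can be combined. In §2 we describe the procedure, state the results and construct the counterexample, whose size is within the range of the 1992 experiments (up to 50 activities and three resource types). Conclusions follow in §3. The positive results are proved in Appendix 1.

## 2. Combining the Pruning Rules

Activity $i$ has duration $d_i$ and requires $r_{ik}\le b_k$ units of resource type $k$, where $b_k$ is the availability. Durations are positive integers, apart from the dummy start and end activities, which we leave implicit. A set of activities is *feasible* if its total requirement is within the availabilities. Period $t$ is the interval $]t-1,t]$, and $T^*$ is the optimal project duration.

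### 2.1. *The Search Process*

A *node* consists of a decision point $m$ and the partial schedule built before $m$. Scheduled activities are finished or in progress. An unscheduled activity is *eligible* if its predecessors have finished.

At an *ordinary* node, DH branches on the minimal delaying alternatives. Equivalently, each alternative *retains* a maximal feasible subset of the activities that are in progress or eligible. The retained set is processed until one of its members finishes, which gives the child node. The activities in progress that are not retained form the set $DS$. They must later start afresh.

Alternatives are explored depth-first in nondecreasing order of their lower bounds. An alternative is fathomed when its bound reaches the length of the incumbent schedule. DH uses the *critical sequence bound*
$$L=\lambda+\max_i\,(d_i-\ell_i),$$
which is a valid lower bound by Stinson et al. (1978). Here $\lambda$ is the length of a critical path, given the delays imposed so far, and $i$ ranges over the unscheduled activities off that path. The number $\ell_i\le d_i$ is the longest time for which $i$ can run without interruption beside the path, between its early start and late finish.

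Three further rules reduce the tree.

*Immediate scheduling* (Theorems 1 and 2 and Step 3 of DH). Suppose nothing is in progress. A *partner* of an eligible activity $a$ is another unscheduled activity that is not related to $a$ by precedence and forms a feasible pair with it. If $a$ has no partner, it is started without branching. If it has exactly one partner, which is eligible and no longer than $a$, both are started. Nothing else starts until $a$ finishes. We call the node *immediate*. If the partner finishes before $a$, the node at its finish time is *intermediate*.

*Left-shift rule* (Step 6). An alternative with $DS\ne\varnothing$ is eliminated if it starts an activity that was delayed at the preceding decision point and that fits into period $m$ once $DS$ is removed from that period. This is the local form of the rule.

*Cutset rule* (Theorem 4 and Step 2). A node at time $m$ is fathomed if a node saved earlier on another path satisfies three conditions:

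- it has the same cutset, or equivalently the same set of scheduled activities;
- its time is at most $m$;
- each of its activities in progress finishes by the maximum of $m$ and that activity's finish time in the current node.

Otherwise the current node is saved.

A node is *visited* if the search reaches it, even if the cutset rule then fathoms it. It is *left* when the exploration of its subtree ends. A *continuation* of a node at time $m$ is a feasible schedule in which every activity either keeps its start time in the partial schedule or is unfinished and starts at or after $m$. A node is *good* if it has a continuation of length $T^*$, and an alternative is good if its child is.

Until an optimal schedule is found, a valid lower bound cannot fathom a good alternative. Also, a node that dominates a good node under the cutset rule is itself good, by Theorem 4 of DH.

### 2.2. *Exactness of the Procedure*

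**THEOREM 1.** *There is a project with 33 activities, including the two dummies, and two resource types for which $T^*=179$, while every complete schedule generated by DH has length at least 180. This holds for every way of breaking ties. It remains true if the left-shift rule, when $DS\neq\varnothing$, tests the activities being started for shifts to arbitrary earlier times.*

PROOF. See §2.3.

The next two theorems show that the example needs both resource types and all three rules. They concern the local left-shift rule, and they hold for any valid lower bound and any order of the alternatives.

**THEOREM 2.** *If there is a single resource type, DH generates an optimal schedule.*

PROOF. See Appendix 1.

**THEOREM 3.** *For any number of resource types, DH generates an optimal schedule under either of the following modifications:*

(a) *immediate scheduling is omitted;*

(b) *the cutset rule uses only saved nodes at which the left-shift rule eliminated no alternative.*

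*In particular, DH is exact if any one of the three rules is omitted.*

PROOF. See Appendix 1.

Modification (b) takes one instruction in Step 6: whenever the left-shift rule eliminates an alternative, erase the cutset saved at the current decision point.

### 2.3. *Numerical Example*

Both resource types have availability 65. The project contains the activities of Table 1 and mirror images $h_1',\dots,h_7',w',u',x',y'$ of $h_1,\dots,h_7,w,u,x,y$. A mirror image has the same duration, the two requirements interchanged, and mirrored predecessors. The remaining activities are their own mirror images.

The activities $s_i,h_i,h_i',e,g$ are called *main* activities. The *room* of a main activity is the availability it leaves unused.

**TABLE 1.** *Data for the Example*

| Activity | Duration | Requirements | Predecessors | Room |
|---|---|---|---|---|
| $s_1$ | 18 | (8, 8) | none | (57, 57) |
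| $s_2$ | 17 | (1, 1) | $s_1$ | (64, 64) |
| $s_3$ | 1 | (9, 9) | $s_2,v$ | (56, 56) |
| $h_1$ | 1 | (46, 59) | $s_3,w,w'$ | (19, 6) |
| $h_2$ | 1 | (30, 62) | $h_1$ | (35, 3) |
| $h_3$ | 9 | (30, 61) | $h_2$ | (35, 4) |
| $h_4$ | 1 | (48, 63) | $h_3,u$ | (17, 2) |
| $h_5$ | 4 | (28, 63) | $h_4$ | (37, 2) |
| $h_6$ | 1 | (41, 61) | $h_5$ | (24, 4) |
| $h_7$ | 6 | (24, 61) | $h_6$ | (41, 4) |
| $e$ | 37 | (58, 58) | $h_7,h_7'$ | (7, 7) |
| $g$ | 60 | (65, 65) | $p$ | (0, 0) |
| $w$ | 18 | (15, 50) | none | |
| $u$ | 11 | (15, 1) | $s_1$ | |
| $x$ | 6 | (17, 0) | $u,v$ | |
| $y$ | 11 | (20, 0) | $s_1,v$ | |
| $p$ | 37 | (7, 7) | none | |
| $v$ | 17 | (6, 6) | none | |
| $q$ | 9 | (4, 4) | $s_1,v$ | |
| $z$ | 1 | (2, 2) | $s_1$ | |

The search will fail at two good nodes that are mirror images of each other. Each is first reached along a path on which the left-shift rule eliminates its only good alternative, relying on a better schedule elsewhere in the tree. Immediate scheduling then diverts the search for that better schedule to the mirror node, which has already been saved.

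*Optimal schedules.* No two main activities can overlap, and their durations add up to 179. This length is attained by processing them without a gap in the order
$$s_1,s_2,s_3,h_1',\dots,h_7',h_1,\dots,h_7,e,g$$
and starting $w,v$ at 0; $w',u',y',q,z$ at 18; $x'$ at 29; $u$ at 59; $y$ at 71; $x$ at 76; and $p$ at 82. Hence $T^*=179$, and every optimal schedule has a main activity in every period.

Since $g$ cannot start before 37, an optimal schedule fills $]0,36]$ with $s_1,s_2,s_3$ and then starts $h_1$ or $h_1'$. Activities $w$ and $w'$ together use all resources, so they occupy $]0,18]$ and $]18,36]$ in some order. By symmetry we describe the case in which $w$ comes first. Then:

(A) The rooms left by $\{s_1,w\}$, $\{s_2,w'\}$ and $\{s_3,w'\}$ are $(42,7)$, $(14,49)$ and $(6,41)$. Activity $v$ starts by time 18, since it precedes $s_3$.

(B) Activities $h_1,h_2,h_3$ are consecutive, and $u$ runs throughout them.

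(C) Activities $h_5,h_6,h_7$ are consecutive, and $y$ runs throughout them.

To verify (B) and (C), note that $u$ and $y$ succeed $s_1$. They fit neither in $]18,36]$ nor beside $h_i'$, $e$ or $g$. Activity $u$ precedes $h_4$, which gives (B). Activity $y$ fits beside neither $h_1$ nor $h_4$, and it is longer than $h_2$ and $h_3$ together, which gives (C).

Call an alternative a *candidate* if these properties of optimal schedules do not exclude it. Every good alternative is a candidate.

*The root.* Every eligible activity has at least two partners, so the root is ordinary. Its candidates are $\{s_1,w,p\}$, $\{s_1,w,v\}$ and their mirror images.

For $\{s_1,w,p\}$ the critical path is $p,g$, of length 97, and so $L\le 97+37=134$. For $\{s_1,w,v\}$ the critical path is $v,p,g$, of length 114, with $g$ in $]54,114]$. The early start of $e$ is 59, so $\ell_e=0$ and $L\ge151$. Thus both candidates containing $p$ are explored before either candidate containing $v$.

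*The branches retaining $p$.* Table 2 follows one path from $\{s_1,w,p\}$ and lists all other candidates at each of its nodes. The lists follow from the rooms and (A)–(C).

**TABLE 2.** *The Path Starting with $\{s_1,w,p\}$*

| $m$ | Retained on the path | $DS$ on the path | All other candidates | Shifted activity |
|---|---|---|---|---|
| 18 | $s_2,w',p,v,u'$ | none | $\{s_2,w',v,u',z\}$ | $v$ |
| 29 | $s_2,w',p,v$ | none | $\{s_2,w',v,z\}$ | $z$ |
| 35 | $s_3,w',x',y',q$ | $p$ | $\{s_3,w',z\}$ with two of $x',y',q$ | $z$ |
| 36 | $h_1,u,q$ | $x',y'$ | $\{h_1,u,z\}$, $\{h_1',q,z\}$, $\{h_1',x',z\}$ | $z$ |
| 37 | $h_2,u,y$ | $q$ | $\{h_2,u,z\}$ | $z$ |
| 38 | $h_3,u,y$ | none | $\{h_3,u,z\}$ | $z$ |
| 47 | $h_4,x$ | $y$ | $\{h_4,z\}$, $\{h_1',q,z\}$, $\{h_1',x',z\}$ | $z$ |
| 48 | $h_5,x,y$ | none | $\{h_5,y,z\}$, $\{h_1',q,z\}$, $\{h_1',x',z\}$ | $z$ |
| 52 | $h_6,y,q$ | $x$ | $\{h_6,y,z\}$ | $z$ |
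| 53 | $h_7,x,y,q$ | none | $\{h_7,x,y,z\}$ | $z$ |
| 59 | $h_1',q,z$ | none | $\{h_1',x',z\}$ | $z$ |
| 60 | $h_2',y'$ | $q$ | $\{h_2',x'\}$ | $x'$ |
| 61 | $h_3',y',q$ | none | $\{h_3',x',q\}$ | $x'$ |
| 70 | (path ends) | | $\{h_4',x'\}$ | $x'$ |

Each candidate in the fourth column delays an activity in progress and starts the activity in the last column. That activity was delayed at the preceding decision point, and it fits into period $m$ once the candidate's set $DS$ is removed. At $m=70$, for instance, $y'$ is delayed, and $x'$ and $q$ together require $(4,21)$ of the room $(4,35)$ of $h_3'$. The left-shift rule therefore eliminates the entire fourth column.

It eliminates no alternative on the path, even if arbitrary shifts are tested. Only six rows have $DS\neq\varnothing$. In each of them the main activity has a predecessor finishing at $m$, and the other activities started cannot be shifted either:

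- At 35 and 47 they also have a predecessor finishing at $m$.
- At 36, activity $u$ cannot start before 18 and fits nowhere in $]18,36]$.
- At 37, 52 and 60 they are $y$, $q$ and $y'$, respectively. None can start before 35, and each lasts at least nine periods. They fit nowhere in $]35,37]$, $]37,52]$ and $]36,60]$, respectively.

Let $N$ be the last node of the path. At $N$ the time is 70, the unfinished activities are $h_4',\dots,h_7',x',y',p,e,g$, and only $y'$ is in progress, with finish time 71. The mirror image of the optimal schedule given above, taken from time 70 on, completes $N$. Hence all nodes on the path are good.

It follows that the only good nodes visited in the two branches retaining $p$ lie on this path and its mirror image. No optimal schedule is found there, so the bound fathoms none of these nodes.

Nor does the cutset rule fathom any of them, since a dominating node would be good and would therefore lie on the other path. The scheduled sets on the two paths differ. On the path of Table 2 the scheduled set contains $w$ but not $w'$ at time 18. At times 29, 35 and 36 it contains $u'$ but neither $u$ nor any $h_i$ or $h_i'$. Afterwards it contains more of the $h_i$ than of the $h_i'$. The mirrored statements hold on the other path.

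Consequently both $N$ and its mirror image $N'$ are saved.

*The branches retaining $v$.* Below $\{s_1,w,v\}$ there is only one path of candidates. At time 17, activity $p$ starts. At time 18, activities $p,u',y',q,z$ together require $(14,48)$, so all are retained with $s_2$ and $w'$. Activity $x'$ starts at 29 and finishes at 35, when $p$ is delayed.

At time 36 nothing is in progress, and the only unfinished activities other than main activities are $u,x,y,p$. None of these fits beside any $h_i'$. Immediate scheduling therefore starts $h_1',\dots,h_7'$ in turn. It has no other choice, since each of the other eligible activities $h_1,u,y,p$ has at least two partners.

The only candidates at times 59, 60 and 61 are $\{h_1,u\}$, $\{h_2,u,y\}$ and $\{h_3,u,y\}$. At time 70 the unfinished activities are $h_4,\dots,h_7,x,y,p,e,g$, and only $y$ is in progress, with finish time 71. If the search gets this far, the cutset rule fathoms this node by $N'$. In the same way, $N$ cuts off the branch $\{s_1,w',v\}$.

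No good alternative remains, which proves Theorem 1. ∎

## 3. Conclusions

With the local left-shift rule, any two of the three pruning rules of DH can be used together. All three can be used with one resource type, but not in general with two. Erasing a saved cutset after a left-shift elimination restores exactness.

Theorem 1 concerns the published procedure and was verified by hand. We have not examined its implementations or later versions, and we do not suggest that any published benchmark value is wrong. The computational cost of the repair remains to be measured. It is also open whether the relative error of the unrepaired procedure is bounded by a constant.

## Appendix 1

Suppose that a run generates no optimal schedule. We construct an infinite walk among its good nodes and then show that, under the hypotheses of the theorems, no such walk exists. By halving the time unit we may assume that every $d_i\ge2$.

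*Plans.* A *progress vector* $\xi$ has entries $\xi(i)\in\{0,\dots,d_i\}$. Activity $i$ is finished if $\xi(i)=d_i$. It is *available* if it is unfinished and its predecessors are finished. For a feasible set $S$, the vector $\xi\cdot S$ is obtained by adding one to the entries of the available members of $S$ and resetting all other unfinished entries to zero. This operation is monotone in both $\xi$ and $S$.

A *plan* is a sequence of feasible sets $S_1,\dots,S_{T^*}$ such that the vectors $\xi_0=0$, $\xi_t=\xi_{t-1}\cdot S_t$ end with every activity finished. The start and finish of an activity in a plan refer to its final, complete run. These runs form an optimal schedule.

A plan *passes through* a node at time $m$ if $S_1,\dots,S_m$ are the sets processed along the path to that node, including activities later delayed. A node is good exactly when some plan passes through it.

Let $F_t$ be the set finished in $\xi_t$, and let $F(\nu)$ be the set finished at node $\nu$. With $|\xi|$ the sum of the entries, define the *score*
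$$\Phi_m=(|\xi_{T^*}|,|\xi_{T^*-1}|,\dots,|\xi_{m+1}|).$$
Scores are compared lexicographically.

**LEMMA 1.** *Let $1\le t<T^*$, and let $J$ be a feasible set containing every member of $S_t$ that finishes at $t$ or belongs to $S_{t+1}$. Suppose $J$ also contains an activity $i\in S_{t+1}\setminus S_t$ that is available in $\xi_{t-1}$. Then replacing $S_t$ by $J$ gives a plan in which no activity finishes later, no vector after time $t$ decreases, and $|\xi_{t+1}|$ increases.*

PROOF. Every activity finished at $t$ is still finished, and no member of $S_{t+1}$ has less progress at $t$. Hence $\xi_{t+1}$ does not decrease, and by monotonicity neither do later vectors. The entry of $i$ in $\xi_{t+1}$ rises from 1 to 2. ∎

A node *covers time $t$* of a plan if its own time is at most $t$ and continuing its activities in progress until $t$, while starting no others, gives a vector at least $\xi_t$. Appending $S_{t+1},\dots,S_{T^*}$ then gives a plan through that node. We call this *splicing*. It decreases no vector from time $t$ on.

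**LEMMA 2.** *If a visited node covers time $t$, then so does a visited node $\nu$ that is not fathomed by the cutset rule and satisfies $F(\nu)\supseteq F_t$.*

PROOF. Among the visited nodes covering $t$, let $\nu$ be the one left first. A node dominating $\nu$ would also cover $t$ and would have been left earlier. So $\nu$ is not fathomed.

If $F_t\not\subseteq F(\nu)$, some activity in progress at $\nu$ finishes by $t$. Node $\nu$ has a child obtained by retaining all activities in progress. This child covers $t$ and is therefore good. Since $DS=\varnothing$, it is visited. It is left before $\nu$, a contradiction. ∎

*The walk.* A position of the walk is a visited node $\nu$, not fathomed by the cutset rule, together with a plan through it. To *move forward to $t$* is to go to a node with the properties in Lemma 2 and splice the plan. We choose the current node's child on the plan whenever it qualifies. Let $m$ be the time of $\nu$. By assumption $\nu$ is not a complete schedule, so there are two cases.

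*Case 1: $\nu$ is ordinary.* First *normalize* the plan. Among the plans through $\nu$ in which no activity finishes later than at present, choose one with greatest $\Phi_m$. For each $t>m$, replace $S_t$ by a maximal feasible set of activities available in $\xi_{t-1}$ that contains the available members of $S_t$. By monotonicity and the maximality of $\Phi_m$, this changes no vector.

If nothing finishes at a time $t>m$, Lemma 1 with $J=S_{t+1}$ shows that $S_{t+1}\subseteq S_t$. The two sets are then equal, both being maximal. Hence $S_{m+1}$ is an alternative at $\nu$, and the plan passes through the corresponding child.

If this child is visited, move forward to its time. Otherwise the left-shift rule eliminated it on account of some activity $i$. In that event apply Lemma 1 with $t=m$ and $J=(S_m\setminus DS)\cup\{i\}$, and *move back* to the parent of $\nu$. The new plan passes through the parent and has a greater $\Phi_m$.

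*Case 2: $\nu$ is immediate or intermediate.* Let the rule start $a$, and possibly its partner $c$, at time $k\le m$. References to $c$ are to be ignored if there is no partner. Put $d=d_a$, and let $a$ occupy $]\tau,\tau+d]$ in the plan. Only $a$ and $c$ can progress in that interval.

*Rearrange* the plan by replacing $S_{k+1},\dots,S_{\tau+d}$ with the $d$ periods prescribed by the rule, followed by $S_{k+1},\dots,S_\tau$. Nothing is in progress at time $k$, so monotonicity shows that the new vectors $\bar\xi$ satisfy
$$\bar\xi_{t+d}\ge\xi_t\quad(k\le t\le\tau),\qquad \bar\xi_t\ge\xi_t\quad(t\ge\tau+d).\tag{1}$$
The child of $\nu$ is visited and covers time $k+d$. Move forward to $k+d$.

In both cases a move is possible, so the walk is infinite.

**LEMMA 3.** *No infinite walk exists if there is one resource type. For any number of resource types, no infinite walk avoids Case 2.*

PROOF. Number the activities in nondecreasing order of their requirement for the first resource type. Of two distinct sets, call *greater* the one containing the lowest-numbered element of their symmetric difference. This total order extends inclusion.

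Let $X$ be the greatest set that occurs infinitely often as $F(\nu)$, and call the nodes with $F(\nu)=X$ the *$X$-nodes*. After dropping an initial part of the walk, no greater set occurs. By Lemma 2,
$$F_t\text{ is not greater than }X\text{ whenever the walk moves forward to }t.\tag{2}$$
In particular, the walk always moves back from an $X$-node.

Each time it does so, place a *mark* on period $m$, where $m$ is the time of that node. A rearrangement *shifts* a mark on a period $\mu\in\,]k,\tau]$ to $\mu+d$, and it *hits* a mark on a period $\mu\in\,]\tau,\tau+d]$. A mark that has not been shifted when the walk next reaches an $X$-node is removed. Shifted marks are kept.

*Step 1: the walk stays before the marks.* Until the first hit, every mark $\mu$ has three properties:

- all of $X$ is finished by $\mu$ in the current plan;
- if the mark has been shifted, some activity outside $X$ is also finished by $\mu$;
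- the time of the current node is less than $\mu$.

These hold after the backward move that creates the mark. Normalizations and backward moves preserve them. So do rearrangements, by (1) and because an activity $a$ that shifts the mark was unfinished at $\mu$ and hence lies outside $X$.

In a forward move to $t$, some activity finishes exactly at $t$. Thus (2) gives $t\le\mu$. Equality is possible only if the mark is unshifted and the move ends at an $X$-node, in which case the mark is removed. For the surviving marks $t<\mu$, and splicing preserves the three properties.

*Step 2: with one resource type, no mark is hit.* Write $r_i$ for the requirements and $b$ for the availability. Fix a mark created at an $X$-node at time $m$. Choose $j$ in the set $DS$ of the alternative eliminated there, and put $O=S_m\setminus\{j\}$, with $S_m$ taken before the backward move.

We maintain a set $B$ with the following properties, where $\mu$ is the current position of the mark.

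(i) Every member of $B$ starts before time $\mu$ in the current plan.

(ii) Every member of $B\setminus O$ finishes by $\mu-1$.

(iii) The activities outside $B$ can be scheduled in $T^*-\mu$ periods, respecting the resource constraint and all direct and indirect precedence relations among them.

Initially $B$ consists of the activities starting before $m$ in the normalized plan that precedes the backward move. It does not contain $j$, which is delayed at $m$, so (i)–(iii) hold.

Normalizations, backward moves, splicings and rearrangements with $\tau+d<\mu$ never raise a finish time $f$ above $\max\{f,\mu-1\}$. They therefore preserve (i)–(iii). It remains to consider a rearrangement with $\mu\le\tau+d$.

Suppose first that $a\in B$. By (ii), $a\in O$, so $a$ and $j$ were processed together in period $m$ on the path to the $X$-node. Hence $r_a+r_j\le b$, and no member of $X\cup\{j\}$ is a successor of $a$. Every $i\in X\cup\{j\}$ with $r_i\le r_j$ is therefore finished at time $k$, equal to $a$, or a partner of $a$. This is the only place where the single resource type is used. After the rearrangement, $F_{k+d}$ contains $j\notin X$ and every member of $X$ numbered below $j$. It is thus greater than $X$, contrary to (2).

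So $a\notin B$. Put $\bar B=B\cup F_k\cup\{a,c\}$. In the schedule of (iii), only members of $\bar B$ can overlap $a$. Deleting the members of $\bar B$ and closing the gap left by $a$ schedules the activities outside $\bar B$ in $T^*-\mu-d$ periods.

Suppose now that $\tau<\mu$. By (i), each member of $B\setminus\{a,c\}$ starts before $\tau+d$ in the current plan. It cannot overlap $a$, so it finishes by $\tau$. Follow the plan until $\tau$, process $a$ and $c$ in the next $d$ periods, and append the schedule just obtained, omitting anything already finished. This completes the project by $\tau+T^*-\mu<T^*$, which is impossible.

Hence $\mu\le\tau$, and the mark is shifted rather than hit. By (1) and $k<\mu$, the set $\bar B$ satisfies (i)–(iii) at the new position $\mu+d$.

*Step 3: conclusion.* Under either hypothesis of the lemma, no mark is ever hit. Shifts then keep marks on distinct periods, and by Step 1 each new mark is placed before all surviving ones. Since shifted marks are never removed, at most $T^*$ marks are ever shifted.

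From some point on, therefore, every new mark is removed unshifted. By Step 1, the times of successive $X$-nodes are then nonincreasing, so they eventually equal a constant $m$. From then on, each backward move from an $X$-node increases $\Phi_m$. No other operation decreases it, because all nodes have time at most $m$, all forward moves have $t\le m$, and all rearrangements have $\tau+d<m$. There are only finitely many scores, a contradiction. ∎

PROOF OF THEOREM 2. If no optimal schedule is generated, start the walk at the root with any plan. The walk is infinite, contrary to Lemma 3. ∎

PROOF OF THEOREM 3. Suppose no optimal schedule is generated. Under (a), the walk from the root never meets Case 2, contrary to Lemma 3.

Under (b), call a visited node *clean* if the left-shift rule eliminates no alternative there. Nodes with nothing in progress, intermediate nodes and nodes fathomed by the cutset rule are all clean. In particular, the root is good and clean. Let $\rho$ be the good clean node that is left first.

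The cutset rule does not fathom $\rho$, since by (b) the dominating node would be good, clean and left earlier. Nor is $\rho$ immediate or intermediate, since its child would be clean and, by the rearrangement in Case 2, good. So $\rho$ is ordinary.

Every good visited node below $\rho$ is left before $\rho$ and is therefore not clean. It is consequently ordinary and not fathomed. A walk started at $\rho$ thus moves forward only to children, and it never moves back from $\rho$. It stays in the subtree of $\rho$ and avoids Case 2, contrary to Lemma 3.

Finally, condition (b) holds trivially if the left-shift rule or the cutset rule is omitted. ∎
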